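\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newenvironment{pf}[1][Proof]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1.}]}{\hfill$\blacksquare$\end{trivlist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Nb}{\mathcal{N}}

\begin{document}

\title{A Short Convergence Proof for Distributed and Asynchronized Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits Zhang's algorithm for data fitting over a network, in which a random node either takes a stochastic gradient step or averages its neighborhood. The algorithm reaches consensus and optimality almost surely. The original argument imports this fact from the theory of random projections, where it rests on two error recursions and a coupled supermartingale convergence theorem.

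We give a complete proof in about one page. A single inequality contains both recursions. Stopping it at an exit time bounds the probability of leaving a ball, and this bound, used for large balls and then for small ones, shows that the iterates converge to an optimal point. No martingale convergence theorem or separability argument is needed. We also replace the linear regularity constant by an eigenvalue that we compute exactly for regular graphs. On $N$ nodes, this improves the contraction constant certified by Zhang by a factor of $N$.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is a standard way to fit a model to a large amount of data. When the data are spread over a network, one would like to run it with neither a server nor a common clock. Zhang \cite{zhang} proposed such a method: a random node wakes up and tosses a coin to choose between a local gradient step and a local average. The main theorem of \cite{zhang} says that the distances to the feasible set and to the optimal set tend to zero almost surely. It is accompanied by two recursions for the convergence speed and by a spectral bound for regular graphs.

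For the proofs of the theorem and the recursions, \cite{zhang} refers to Wang, Chen, Liu and Gu \cite{wang}. They derive the two recursions separately and combine them by the coupled supermartingale convergence theorem of Wang and Bertsekas \cite{wb}. The most economical earlier route that we know is that of Nedi\'c \cite{nedic}, carried over to a gossip algorithm by Lee and Nedi\'c \cite{lee}. It starts from one inequality that holds for every feasible comparison point $z$.

However, that route still has two further layers. Firstly, the Robbins--Siegmund theorem \cite{rs}, itself built on martingale convergence, shows that the distance from the iterates to each optimal $z$ converges almost surely. Secondly, the exceptional event depends on $z$, so a countable dense set of optimal points is needed before $z$ can be taken to be a random cluster point. This scheme is formalized in the theory of stochastic quasi-Fej\'er sequences \cite{cp} and remains the standard one in recent work \cite{madariaga,pischke}.

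In this paper, we remove both layers. We wait until the iterate is close to an optimal point, and then show that it is unlikely ever to move far from that point. Our contributions are as follows.
\begin{itemize}
\item We prove the main theorem of \cite{zhang} from first principles, in the stronger form that all nodes converge to one optimal point. The only probabilistic estimate is Markov's inequality for a stopped sequence.
\item We obtain both speed recursions by substitution into one inequality. We work directly with the coin-tossing algorithm, which differs from the iteration in \cite{wang}, and we drop an assumption of \cite{wang} that consensus constraints never satisfy.
\item We derive the spectral bound from a counting identity, for every connected graph.
\end{itemize}

The simplification comes from combining known devices. The form of Lemma~\ref{lem:step} follows \cite{nedic,lee}, and the choice of a projection as comparison point appears, for example, in \cite{nn}. The exit estimate is Ville's inequality \cite{ville}, whose two-line proof we include. Proving convergence by recurrence followed by trapping is classical in stochastic stability \cite{kushner}. It is used for mirror descent in \cite{zhou}, there together with martingale convergence theorems. Related arguments give convergence rates under additional regularity assumptions in \cite{npp,pp}. None of these works is needed to read our proofs.

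\section{Problem Description}

We have a connected undirected graph on $N\ge2$ nodes, and $\Nb_i$ is the set of neighbors of Node $i$. Node $i$ holds a variable $\beta_i\in\mathbb{R}^p$ and has an expected loss $f_i(\beta_i)=\E[l_i(\beta_i,V_i)]$. Write $\beta=[\beta_1,\dots,\beta_N]$, with the Euclidean norm, and let
\[
\B_i=\{\beta : \beta_j=\beta_i \text{ for all } j\in\Nb_i\},\qquad \B=\B_1\cap\dots\cap\B_N .
\]
By connectivity, $\B$ is the subspace on which all local variables agree. The problem is
\[
\min_{\beta\in\B}\quad F(\beta)=\frac1N\sum_{i=1}^N f_i(\beta_i),
\]
with optimal value $F^*$ and optimal set $\B^*$.

A sample $s=(i,v)$ consists of a uniformly random node $i$ and a draw $v$ of $V_i$. The sampled subgradient $g(\beta,s)$ equals $\partial l_i(\beta_i,v)/\partial\beta_i$ in block $i$ and zero elsewhere. We assume the following.
\begin{itemize}
\item The functions $f_i:\mathbb{R}^p\to\mathbb{R}$ are convex, and $\B^*\neq\emptyset$.
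\item The map $g$ is measurable, and $\E[g(\beta,s)]\in\partial F(\beta)$ and $\E\|g(\beta,s)\|^2\le L^2$ for every $\beta$.
\end{itemize}

\textbf{Remarks}: (1) These are parts (a)--(c) of Assumption~1 in \cite{wang}, the hypothesis adopted in \cite{zhang}. Part (d) asks for bounded constraint sets. It fails for the subspaces $\B_i$, and we do not use it. (2) At every point $F$ has a subgradient of norm at most $L$, so $F$ is $L$-Lipschitz. (3) The set $\B^*$ is closed and convex, and it may be unbounded.

\section{Algorithm and Analysis}

\subsection{The Distributed Algorithm}

Let $\Pi$ and $\Pi_i$ be the orthogonal projections onto $\B$ and $\B_i$. Thus $\Pi_i$ replaces the variables in $\{i\}\cup\Nb_i$ by their average. The method of \cite{zhang} is recalled in Alg.~\ref{alg}.

\begin{algorithm}[H]
\caption{Distributed and asynchronized SGD \cite[Alg.~2]{zhang}}\label{alg}
\begin{algorithmic}[1]
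\REQUIRE A starting point $\beta^0$ and stepsizes $\alpha_k>0$
\FOR{$k=0,1,2,\dots$}
\STATE Draw a sample $s=(i,v)$ and a fair coin, independently of each other and of the past.
\STATE On heads, set $\beta^{k+1}=\beta^k-\frac{\alpha_k}{N}\,g(\beta^k,s)$.
\STATE On tails, set $\beta^{k+1}=\Pi_i\beta^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The gradient is multiplied by $\alpha_k/N$ and is used half of the time, so the effective stepsize is
\[
\gamma_k=\frac{\alpha_k}{2N}.
\]
We write $\E_k$ and $\PP_k$ for expectation and probability given the history that produced $\beta^0,\dots,\beta^k$.

\subsection{Theoretical Results}

As in \cite{wang}, the two errors are squared distances,
\[
DF(\beta)=\|\beta-\Pi\beta\|^2,\qquad DO(\beta)=\min_{z\in\B^*}\|\beta-z\|^2 .
\]
The graph enters through one number. The quadratic form $Q$ below is nonnegative and vanishes exactly on $\B$. Hence, if $\lambda>0$ is its smallest positive eigenvalue,
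\begin{equation}\label{eq:gap}
Q(\beta):=\frac1N\sum_{i=1}^N\|\beta-\Pi_i\beta\|^2\ \ge\ \lambda\,DF(\beta).
\end{equation}
This is the spectral gap of the mean averaging operator, familiar from gossip algorithms \cite{boyd}. We set $\sigma=2L^2$ and $c=\sigma(1+2/\lambda)$.

\begin{theorem}\label{thm:main}
(Feasibility and Optimality) Suppose that $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Then, almost surely, $\beta^k$ converges to a point of $\B^*$. In particular, $DF(\beta^k)\to0$ and $DO(\beta^k)\to0$ almost surely.
\end{theorem}

\begin{theorem}\label{thm:speed}
(Convergence Speed) For arbitrary stepsizes,
\begin{align*}
\E_k[DF(\beta^{k+1})]&\le\Big(1-\frac\lambda4\Big)DF(\beta^k)+c\gamma_k^2,\\
\E_k[DO(\beta^{k+1})]&\le DO(\beta^k)+c\gamma_k^2-2\gamma_k\big(F(\Pi\beta^k)-F^*\big).
\end{align*}
\end{theorem}

To evaluate $\lambda$, let $A$ be the local averaging matrix, with $a_{ij}=1/(1+|\Nb_i|)$ for $j\in\{i\}\cup\Nb_i$ and $a_{ij}=0$ otherwise. Let $\sigma_2$ be the second largest of the absolute values of its eigenvalues.

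\begin{lemma}\label{lem:graph}
If the minimum degree is $\kappa$, then $\lambda\ge(1-\sigma_2^2)\frac{\kappa+1}{N}$. Equality holds for a $\kappa$-regular graph.
\end{lemma}

The theorems do not depend on this lemma, and its proof is left to the Appendix.

\textbf{Remarks}: (a) The recursions in \cite{zhang} use $C=\eta/N$, where $\eta$ is a linear regularity constant, and have coefficients $1-C/4$, $\sigma(5+4/C)$ and $\sigma(5+2/C)$. We always have $\lambda\ge C$, so our coefficients are no larger. (b) Linear regularity holds with $\eta=\lambda$, so Lemma~\ref{lem:graph} contains the bound on $\eta$ in \cite[Lemma~1]{zhang}. That bound certifies only $C=\lambda/N$ for a regular graph. (c) The statement in \cite{zhang} leaves out the squares on the distances and writes $\alpha_k$ for the effective stepsize. Without these two conventions its recursions are false for Alg.~\ref{alg}. All three remarks are justified in the Appendix.

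\subsection{Proofs of the Theorems}

\begin{lemma}\label{lem:step}
For every $z\in\B$, which may depend on the history up to time $k$,
\[
\E_k\|\beta^{k+1}-z\|^2\le\|\beta^k-z\|^2-\frac\lambda4DF(\beta^k)-2\gamma_k\big(F(\Pi\beta^k)-F(z)\big)+c\gamma_k^2 .
\]
\end{lemma}

\begin{pf}
Write $\beta=\beta^k$, $\gamma=\gamma_k$ and $d=\|\beta-\Pi\beta\|$. On tails, by Pythagoras' theorem, the squared distance to $z$ drops by $\|\beta-\Pi_i\beta\|^2$, whose mean is at least $\lambda d^2$ by \eqref{eq:gap}. On heads, it changes by $-4\gamma\langle g,\beta-z\rangle+4\gamma^2\|g\|^2$, whose mean is at most $-4\gamma(F(\beta)-F(z))+4L^2\gamma^2$. Averaging the two cases gives
\begin{equation}\label{eq:avg}
\E_k\|\beta^{k+1}-z\|^2\le\|\beta-z\|^2-\frac\lambda2d^2-2\gamma\big(F(\beta)-F(z)\big)+2L^2\gamma^2 .
\end{equation}
Now use $F(\beta)\ge F(\Pi\beta)-Ld$ and $2L\gamma d\le\lambda d^2/4+4L^2\gamma^2/\lambda$.
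\end{pf}

From here on, $z_n$ denotes the point of $\B^*$ nearest to $\beta^n$.

\begin{pf}[Proof of Theorem~\ref{thm:main}]
Put
\[
t_k=c\sum_{j\ge k}\gamma_j^2,\qquad w_k=\frac\lambda4DF(\beta^k)+2\gamma_k\big(F(\Pi\beta^k)-F^*\big).
\]
Then $t_k\to0$, and both terms of $w_k$ are nonnegative. Fix $n$ and let $X_k=\|\beta^k-z_n\|^2+t_k$ for $k\ge n$. Lemma~\ref{lem:step} says that
\begin{equation}\label{eq:descent}
\E_k[X_{k+1}]\le X_k-w_k .
\end{equation}
Given $r>0$, let $T\le\infty$ be the first $k\ge n$ with $\|\beta^k-z_n\|>r$. The increments $\mathbf{1}_{\{T>k\}}(X_{k+1}-X_k)$ of the stopped sequence $X_{\min(k,T)}$ have nonpositive conditional mean. Hence $r^2\,\PP_n(T\le m)\le\E_n[X_{\min(m,T)}]\le X_n$ for all $m\ge n$, that is,
\begin{equation}\label{eq:exit}
\PP_n\Big(\sup_{k\ge n}\|\beta^k-z_n\|>r\Big)\le\frac{DO(\beta^n)+t_n}{r^2}.
\end{equation}

\emph{Large balls give an optimal cluster point.} Take $n=0$. Letting $r\to\infty$ in \eqref{eq:exit} shows that $(\beta^k)$ is almost surely bounded. Summing the expectations of \eqref{eq:descent} gives $\E\sum_kw_k\le X_0$, so $\sum_kw_k<\infty$ almost surely. On a path with both properties, $DF(\beta^k)\to0$. Moreover, $F(\Pi\beta^k)\to F^*$ along a subsequence, because $\sum_k\gamma_k=\infty$. This bounded subsequence of iterates has a cluster point, which lies in $\B^*$ by continuity.

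\emph{Small balls give convergence.} Given $r>0$, let $\tau$ be the first $n$ with $DO(\beta^n)+t_n\le r^3$. It is almost surely finite, since there is an optimal cluster point. The event $\{\tau=n\}$ is known at time $n$, and on it the right side of \eqref{eq:exit} is at most $r$. Summing over $n$,
\[
\PP\Big(\sup_{k\ge\tau}\|\beta^k-z_\tau\|>r\Big)\le r\sum_n\PP(\tau=n)=r .
\]
So $\limsup_{j,k\to\infty}\|\beta^j-\beta^k\|\le2r$ with probability at least $1-r$. Since $r$ is arbitrary, $(\beta^k)$ is almost surely a Cauchy sequence, and its limit is the optimal cluster point.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:speed}]
In Lemma~\ref{lem:step}, take $z=\Pi\beta^k$ and use $DF(\beta^{k+1})\le\|\beta^{k+1}-z\|^2$. Then take $z=z_k$ and use $DO(\beta^{k+1})\le\|\beta^{k+1}-z\|^2$.
\end{pf}

\section{Discussion of General Constraints}

The short proof does not depend on the special form of the consensus constraints. It also covers the general random projection method that \cite[Alg.~1]{zhang} takes from \cite{wang}.

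Let $\B_1,\dots,\B_N$ be any closed convex sets in a Euclidean space, and let $F$ be any convex function that attains its minimum over their intersection $\B$. Keep the assumptions on $g$. Suppose that \eqref{eq:gap} holds for some $\lambda\in(0,1]$; under linear regularity we may take $\lambda=C$. The iteration is
\[
y=\beta^k-\gamma_kg(\beta^k,s),\qquad \beta^{k+1}=\Pi_i\,y,
\]
where now $\gamma_k=\alpha_k$, and $i$ is uniform and independent of $s$ and of the past.

For $z\in\B$, projection onto a convex set gives $\|\Pi_iy-z\|^2\le\|y-z\|^2-\|y-\Pi_iy\|^2$. Also $d=\|\beta^k-\Pi\beta^k\|$ is at most $\|y-\Pi y\|+\gamma_k\|g\|$, so $DF(y)\ge d^2/2-\gamma_k^2\|g\|^2$. Therefore
\[
\E_k\|\beta^{k+1}-z\|^2\le\E_k\big[\|y-z\|^2-\lambda DF(y)\big]\le\E_k\|y-z\|^2-\frac\lambda2d^2+L^2\gamma_k^2 .
\]
Expanding $\|y-z\|^2$ gives exactly \eqref{eq:avg}. Nothing after \eqref{eq:avg} uses the form of the update or the linearity of $\B$. Theorems~\ref{thm:main} and~\ref{thm:speed} thus hold for this method too, with $\gamma_k=\alpha_k$.

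\section{Conclusion}

We have derived the convergence guarantees of Zhang's algorithm from one descent inequality and one exit estimate. Choosing the comparison point after the iterate has come close to it removes the need for supermartingale convergence theorems and for a dense set of optimal points. The same argument applies to random projections onto general convex sets.

\appendices
\section{Linear Regularity Condition}

\subsection{Definition}

A number $\eta>0$ is a linear regularity constant if $\eta\,DF(\beta)\le\max_i\|\beta-\Pi_i\beta\|^2$ for all $\beta$. This maximum lies between $Q(\beta)$ and $NQ(\beta)$, and the eigenvalue $\lambda$ is the best constant in \eqref{eq:gap}. Hence $\lambda$ is itself a linear regularity constant, and every such constant satisfies $\eta/N\le\lambda$.

\subsection{Proof of Lemma~\ref{lem:graph}}

The following identity takes the place of the total variance argument in \cite{zhang}.

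\begin{pf}
Let $n_i=1+|\Nb_i|$ and $\|\beta\|_*^2=\sum_in_i\|\beta_i\|^2$. Node $j$ belongs to exactly $n_j$ of the sets $\{i\}\cup\Nb_i$, so
\[
NQ(\beta)=\sum_{i}\Big(\sum_{j\in\{i\}\cup\Nb_i}\|\beta_j\|^2-n_i\|(A\beta)_i\|^2\Big)=\|\beta\|_*^2-\|A\beta\|_*^2 .
\]
Adding an element of $\B$ to $\beta$ changes neither $Q$ nor $DF$, so we may assume $\sum_in_i\beta_i=0$. The stochastic matrix $A$ fixes the constants, and it is self-adjoint for $\|\cdot\|_*$ because $n_ia_{ij}$ is symmetric. Hence $\|A\beta\|_*\le\sigma_2\|\beta\|_*$, and
\[
NQ(\beta)\ge(1-\sigma_2^2)\|\beta\|_*^2\ge(1-\sigma_2^2)(\kappa+1)\,DF(\beta).
\]
For a regular graph, both inequalities are equalities at an eigenvector that is orthogonal to the constants and has eigenvalue $\pm\sigma_2$.
\end{pf}

\section{Conventions in the Statements}

Take $p=1$, $f_i(b)=|b|$ with exact subgradients, and $\beta^k=[1,\dots,1]$, so that $F(\Pi\beta^k)-F^*=1$. One step of Alg.~\ref{alg} gives
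\[
\E_k\|\beta^{k+1}-\Pi\beta^{k+1}\|=\gamma_k\sqrt{1-1/N},\qquad
\E_k[DO(\beta^{k+1})]=DO(\beta^k)-2\gamma_k+2\gamma_k^2 .
\]
Let $\alpha_k\to0$. The first quantity is not $O(\alpha_k^2)$, so the feasibility recursion requires squared distances. The second shows that the coefficient $2\gamma_k$ in Theorem~\ref{thm:speed} is exact and cannot be replaced by $2\alpha_k$. Neither convention affects Theorem~\ref{thm:main}.

Finally, \cite{zhang} describes $\sigma_2$ both as an eigenvalue and as a singular value. We follow the second reading, which is the correct one. On the complete bipartite graph $K_{3,3}$, the distinct eigenvalues of $A$ are $1$, $1/4$ and $-1/2$. The vector equal to $1$ on one side and $-1$ on the other forces $\eta\le1/2$. This matches Lemma~\ref{lem:graph} with $\sigma_2=1/2$, whereas $\sigma_2=1/4$ would give $5/8$.

\end{document}
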